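# Rounds of Joint-Range Inequalities Converge to SDP–RLT at Rate Θ(1/k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Pokutta introduced joint-range inequalities for quadratically constrained quadratic programs (QCQPs) as counterparts of Chvátal inequalities, with a mixed version modeled on mixed-integer rounding (MIR). We ask whether these cuts can derive the McCormick inequalities, and whether they can derive anything more. For an arbitrary quadratic objective over convex constraints, we show that the iterated joint-range closure converges exactly to the semidefinite relaxation with all reformulation-linearization (RLT) products. After $k$ rounds, every normalized product is violated by at most $20/k$. This order is optimal: over a polytope, either one round suffices or the distance to the limit is $\Theta(1/k)$. Over the simplex, the limit is a polynomial-size semidefinite program, yet separation over the $k$-th closure is strongly NP-hard for every fixed $k\ge1$. One mixed term makes the violation decay geometrically, but no number of mixed terms gives finite convergence, although one disjunctive cut does. Thus the equivalence of MIR and split cuts does not carry over to QCQPs.

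**MSC (2020):** Primary 90C20; Secondary 90C22, 90C26

## 1 Introduction

A quadratically constrained quadratic program (QCQP) has the form
$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\quad i\in I, \tag{1}
$$
where $f$ and the $c_i$ have degree at most two. Its extended formulation represents each product $x_ix_j$ by a variable $X_{ij}$. Two classical devices relax the equation $X=xx^\top$. One is Shor's semidefinite (SDP) constraint $X\succeq xx^\top$. The other is the reformulation-linearization technique (RLT) [19], which multiplies valid linear inequalities; the McCormick inequalities are the products of variable bounds. Their combination, SDP–RLT, is a standard benchmark and dominates several families of convex underestimators [1].

Xu and Pokutta [21] recently proposed a different source of cuts. They map two valid base inequalities to the plane, convexify the part of the joint range that satisfies both, and lift the result. The resulting *joint-range inequalities* play the role of Chvátal inequalities. Adding slack terms gives *secant mixed-joint-range inequalities*, which play the role of mixed-integer rounding (MIR) inequalities. Their analysis treats a given pair of base inequalities and leaves the choice of the pair open.

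In mixed-integer linear programming, a family of cuts is judged by its closure. Finitely many Chvátal rounds give the integer hull of a polytope [7], although separation over the first closure is NP-hard [10]. The MIR closure equals the split closure [17].

For continuous nonconvex problems, several procedures are known to converge to the convex hull. Averkov [3] and Bienstock, Chen, and Muñoz [5] repeatedly remove free sets and convexify. Saxena, Bonami, and Lee [18] reach the hull by $n$ convexifications with constraints $a^\top Xa\le(a^\top x)^2$. Kojima and Tunçel [14] add products of valid inequalities to successive relaxations; see [13] for iteration bounds. For integer quadratic programs, Wei, Xu, and Yu [20] study the Chvátal closure of the SDP relaxation. A joint-range inequality sees only two aggregated rows, cannot multiply them, and uses no integrality, so these results do not determine its closure.

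We therefore ask: *can rounds of joint-range inequalities derive the RLT products, and can they derive anything more?*

We answer both questions for QCQPs with convex constraints and an arbitrary objective. This class contains box-constrained, standard quadratic, and extended trust-region problems. First, the closures converge exactly to SDP–RLT, with violation at most $20/k$ after $k$ rounds (Thm. 1). Second, this order is attained by every initially violated product of two nonparallel facets (Thm. 2). Third, every closure of finite positive rank is strongly NP-hard to separate, even when the limit is tractable (Thm. 3). Fourth, mixed terms improve the rate to $2^{-\Theta(k)}$ and no further, whereas one disjunctive cut from the same parabolic bowl is exact (Thm. 4).

Sect. 2 defines the closures and gives a normal form for their cuts. Sect. 3 determines the limit. Sect. 4 proves the lower bound and the hardness result. Sect. 5 treats mixed terms.

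## 2 Joint-Range Closures

For a lifted point $Y=(X,x)\in\mathbb S^n\times\mathbb R^n$ and a quadratic $g(x)=x^\top\Theta x+\theta^\top x+\phi$, write
$$
g[Y]\doteq\langle\Theta,X\rangle+\theta^\top x+\phi .
$$
We say that $g$ is *valid* for a set $P$ if $g[Y]\ge0$ for all $Y\in P$. The lift of $x$ is $\hat x\doteq(xx^\top,x)$, so $g[\hat x]=g(x)$.

Let $\mathcal S\doteq\{(X,x):X\succeq xx^\top\}$. This set is defined by the squares of affine functions. Each of its points is a convex combination of lifts: if $X-xx^\top=\sum_{i=1}^n v_iv_i^\top$, average the lifts of $x\pm\sqrt n\,v_i$.

Let $g_1,g_2$ be valid for $P$. A *joint-range inequality* of $P$ is a quadratic $h$ with
$$
h\in\operatorname{span}\{1,g_1,g_2\},\qquad h(x)\ge0\ \text{ whenever } g_1(x)\ge0 \text{ and } g_2(x)\ge0. \tag{2}
$$
These are exactly the lifted valid inequalities of the joint-range hull in [21, Sect. 4]. The *joint-range closure* $\mathrm{JR}(P)$ consists of the points of $P$ that satisfy all of them, over all choices of $g_1,g_2$. The operator $\mathrm{JR}$ is monotone under inclusion. We set $P_0\doteq P$ and $P_{k+1}\doteq\mathrm{JR}(P_k)$.

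Unless stated otherwise, we assume:

**(A)** $P$ is a nonempty compact convex subset of $\mathcal S$, and $(X,x)\in P$ implies $\hat x\in P$.

The feasible set $\mathcal X\doteq\{x:\hat x\in P\}$ is then the projection of $P$, so it is compact and convex. Every $P_k$ contains the hull $H\doteq\operatorname{conv}\{\hat x:x\in\mathcal X\}$ and satisfies (A). The *SDP–RLT relaxation* is
$$
R\doteq\{Y\in P:\ (\ell_1\ell_2)[Y]\ge0\ \text{ for all affine } \ell_1,\ell_2 \text{ that are nonnegative on } \mathcal X\}.
$$
If $\mathcal X$ is a polytope, products of its defining inequalities suffice, by Farkas' lemma.

**Remark 1 (Scope of the assumption).** Suppose that (1) has concave $c_i$ and a nonempty bounded feasible set. Its Shor relaxation, with any valid finite bounds on $X$, satisfies (A), because $c_i(x)\ge c_i[Y]$ on $\mathcal S$. Starting from a bounded linear relaxation costs at most one extra round. Indeed, for affine $u$ and large $M$, the pair $g_1=g_2=u^2+M$ yields $h=u^2$.

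We use the classification of Flores-Bazán and Opazo in the following form.

**Lemma 1 ([11]; [21, Thm. 13 and App. A]).** *Let $G=(g_1,g_2)$ be a quadratic map whose range is neither convex nor dense in $\mathbb R^2$. After an invertible affine change of image coordinates,*
$$
G=(z,\ z^2-\|p\|^2),
$$
*where $z$ is a nonconstant affine function and $p$ is an affine map. The range is either $\{y_2=y_1^2\}$ or $\{y_2\le y_1^2\}$.*

Under (A), every cut has the same shape and acts only inside a slab.

**Lemma 2 (Normal form).** *Let $h$ be a joint-range inequality of $P$ that is not valid for $P$. Up to positive scaling,*
$$
h=\|p\|^2+r^2-z^2,\qquad p,z\text{ affine},\quad \|\nabla z\|=1,\quad r\ge0, \tag{3}
$$
*and every $Y=(X,x)\in P$ with $h[Y]<0$ satisfies $|z(x)|\le r$.*

*Proof.* Write $h=\varphi\circ G$, where $\varphi$ is affine and nonnegative on $G(\mathbb R^n)\cap K$, with $K=\mathbb R^2_+$. Let $Y=(X,x)\in P$ violate $h$, and put $y\doteq(g_1[Y],g_2[Y])$. Then $y\in K$ and $\varphi(y)<0$, so $y\notin G(\mathbb R^n)$. Since $Y\in\mathcal S$, we have $y\in\operatorname{conv}G(\mathbb R^n)$. Hence the range is not convex. It is not dense either, since otherwise $\varphi\ge0$ on $K$.

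Pass to the coordinates of Lem. 1, transforming $K$, $\varphi$, and $y$ accordingly. For both possible ranges, $y_1=z(x)$ and $y_2>y_1^2$. By (A), the point $G(x)=(y_1,y_1^2-\|p(x)\|^2)$ lies in $K$. By convexity, so does $y^0\doteq(y_1,y_1^2)$. This point belongs to the range, so $\varphi(y^0)\ge0>\varphi(y)$.

Thus $\varphi$ is strictly decreasing in its second argument. After scaling, it has the form $-y_2+2ay_1+b$, and
$$
h=\|p\|^2+(a^2+b)-(z-a)^2,\qquad 0\le\varphi(y^0)=(a^2+b)-(z(x)-a)^2.
$$
This representation does not depend on $Y$. Replacing $z$ by $z-a$ and rescaling gives the claim. ∎

## 3 The Limit of the Joint-Range Closures

We first show that no joint-range inequality cuts into $R$. We then show that the closures approach every product.

### 3.1 From Products to Joint-Range Inequalities

We split $|z|\le\|p\|$ into two convex conditions, as Jargalsaikhan [12] does for copositivity with one negative eigenvalue. We then linearize the norm, as in the construction of quadratic-free sets [16].

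**Lemma 3.** *If a quadratic of the form (3) is nonnegative on $\mathcal X$, then it is valid for $R$.*

*Proof.* Append the components $r$ and $0$ to $p$, so that $h=\|p\|^2-z^2$. Then $\max_{\|a\|\le1}a^\top p(x)\ge z(x)$ on $\mathcal X$. By the minimax theorem, a single vector $a$ with $\|a\|\le 1$ makes $\ell_1\doteq a^\top p-z$ nonnegative on $\mathcal X$. In the same way, we obtain a nonnegative $\ell_2\doteq b^\top p+z$. Since the last component of $p$ is zero, we may assume $\|a\|=\|b\|=1$.

The vectors $a+b$ and $a-b$ are orthogonal. Write $(a+b)/2=\alpha e$ and $(a-b)/2=\beta e'$, with $e,e'$ orthonormal, $\alpha,\beta\ge0$, and $\alpha^2+\beta^2=1$. Then
$$
\ell_1\ell_2=(\alpha\,e^\top p)^2-(z-\beta\,e'^\top p)^2 .
$$
For $Y\in R$, the map $|u|_Y\doteq(u^2[Y])^{1/2}$ is a seminorm on affine functions. Since $(\ell_1\ell_2)[Y]\ge0$, the triangle and Cauchy–Schwarz inequalities give
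$$
|z|_Y\le\alpha|e^\top p|_Y+\beta|e'^\top p|_Y\le\bigl(|e^\top p|_Y^2+|e'^\top p|_Y^2\bigr)^{1/2}\le\bigl(\|p\|^2[Y]\bigr)^{1/2}.
$$
Hence $h[Y]\ge0$. ∎

### 3.2 From Joint-Range Inequalities to Products

Products of parallel inequalities are obtained in one round. The next two lemmas do not need (A).

**Lemma 4 (Parallel case).** *Let $P$ be compact and let $\ell$ be affine. If $\ell$ and $1-\ell$ are valid for $P$, then $\ell(1-\ell)$ is valid for $\mathrm{JR}(P)$.*

*Proof.* Choose $M>0$ such that $q\doteq M+\ell(1-\ell)$ is valid. For $\varepsilon>0$, take $g_1\doteq\ell+\varepsilon q$ and $g_2\doteq1-\ell+\varepsilon q$. Their sum is $1+2\varepsilon q$, so $q\in\operatorname{span}\{1,g_1,g_2\}$.

If $\ell(x)\notin[0,1]$, then $q(x)\le M$. Hence $g_1(x),g_2(x)\ge0$ implies $-\varepsilon M\le\ell(x)\le1+\varepsilon M$. Thus $\ell(1-\ell)+\varepsilon M(1+\varepsilon M)$ satisfies (2). Let $\varepsilon\to0$. ∎

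For general products, we use the following rounding step.

**Lemma 5 (Rounding step).** *Let $u_1,u_2$ be affine, let $a_1,a_2>0$, and let $\tau\doteq\sqrt{a_1a_2}\le r$. If*
$$
(u_1+a_1)(u_2-a_2)+r^2\quad\text{and}\quad(u_1-a_1)(u_2+a_2)+r^2
$$
*are valid for $P$, then $u_1u_2+(r-\tau)^2$ is a joint-range inequality of $P$.*

*Proof.* The two base inequalities are $u_1u_2+r^2-\tau^2\pm(a_1u_2-a_2u_1)$, so the span condition holds. Suppose that both are nonnegative at a point where $u_1u_2=-w^2$ with $w>0$. There $u_1$ and $u_2$ have opposite signs, so $|a_1u_2-a_2u_1|\ge2\tau w$. Hence $r^2\ge(w+\tau)^2$, that is, $w\le r-\tau$. ∎

For affine $u$ and $Y=(X,x)\in\mathcal S$, let $\sigma_u(Y)\doteq(u^2[Y]-u(x)^2)^{1/2}$. The Cauchy–Schwarz inequality for $X-xx^\top$ gives
$$
(\ell_1\ell_2)[Y]\ge\ell_1(x)\ell_2(x)-\sigma_{\ell_1}(Y)\,\sigma_{\ell_2}(Y). \tag{4}
$$

**Theorem 1 (Limit and upper bound).** *Assume (A) and let $k\ge1$. Then $R\subseteq P_k$. Moreover, for all affine $\ell_1,\ell_2$ with values in $[0,1]$ on $\mathcal X$,*
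$$
(\ell_1\ell_2)[Y]\ge-\frac{20}{k}\qquad\text{for all }Y\in P_k.
$$
*In particular, $\bigcap_kP_k=R$.*

*Proof.* Suppose that $R\subseteq P_k$. By Lem. 2, each joint-range inequality of $P_k$ is valid for $P_k$ or has the form (3). By Lem. 3, it is valid for $R$ in both cases. Hence $R\subseteq P_{k+1}$, and the first claim follows by induction.

Let $v_k\ge0$ be the smallest number for which $\ell_1\ell_2+v_k$ is valid for $P_k$. By Lem. 4, $\sigma_{\ell_i}^2\le\ell_i(x)-\ell_i(x)^2\le1/4$ on $P_1$. Hence $v_1\le1/4$ by (4).

Fix $k\ge1$ with $v_k>0$, and put $r\doteq\sqrt{v_k}$ and $\tau\doteq r/k$. We claim that, for $j=0,\dots,k$,
$$
(\ell_1+b_1)(\ell_2+b_2)+(r-j\tau)^2\ \text{ is valid for }P_{k+j}\ \text{ whenever } b_1,b_2\ge0,\ \ b_1b_2\ge j\tau^2. \tag{5}
$$
For $j=0$, this holds because $\ell_1$, $\ell_2$, and $\ell_1\ell_2+r^2$ are valid for $P_k$.

Assume (5) for some $j<k$, and let $b_1,b_2\ge0$ satisfy $b_1b_2\ge(j+1)\tau^2$. Put $a_i\doteq\tau b_i/\sqrt{b_1b_2}$. Then $0<a_i\le b_i$, $a_1a_2=\tau^2$, and
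$$
(b_1\pm a_1)(b_2\mp a_2)=b_1b_2-\tau^2\ge j\tau^2 .
$$
So (5) supplies both base inequalities of Lem. 5, with $u_i=\ell_i+b_i$ and with $r-j\tau\ge\tau$ in place of $r$. This proves (5) for $j+1$.

Now take $j=k$ and $b_1=b_2=\sqrt{v_k/k}$. Since $\ell_1+\ell_2\le2$, we obtain
$$
v_{2k}\le2\sqrt{v_k/k}+v_k/k .
$$
This also holds if $v_k=0$. The bound $v_k\le20/k$ holds for $k\le80$, because $v_k\le1/4$. If it holds for some $k\ge25$, then
$$
v_{2k+1}\le v_{2k}\le\frac9k+\frac{20}{k^2}\le\frac{20}{2k+1}.
$$
Induction completes the proof. ∎

**Corollary 1 (Objective gap).** *Let $\mathcal X$ be full-dimensional with centroid $x^c$. Let $f_k$ and $f_R$ be the minima of $f[Y]$ over $P_k$ and $R$. Then*
$$
0\le f_R-f_k\le\frac{20(n+1)^2}{k}\bigl(f(x^c)-f_R\bigr),
$$
*and the Hausdorff distance between $P_k$ and $R$ is $O(1/k)$. If $\mathcal X$ is centrally symmetric, then $(n+1)^2$ can be replaced by $4$.*

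*Proof.* By Minkowski's centroid inequality, an affine $\ell\ge0$ with maximum $1$ on $\mathcal X$ has $\ell(x^c)\ge1/(n+1)$. In the symmetric case, $\ell(x^c)\ge1/2$. Put $\varepsilon\doteq20(n+1)^2/k$, or $80/k$ in the symmetric case. For $Y\in P_k$, Thm. 1 gives $(Y+\varepsilon\hat x^c)/(1+\varepsilon)\in R$. The claims follow. ∎

For the box $[0,1]^n$, SDP–RLT describes $H$ if and only if $n\le2$ [2, 6]. Starting from Shor's relaxation with $X_{ii}\le x_i$, the joint-range closures therefore converge to the hull exactly in these dimensions.

**Remark 2 (Convexity is needed).** Theorem 1 fails for binary variables. Let $P\subseteq\mathcal S$ be compact and convex, with $X_{ii}=x_i$ for all $i$. Let $g$ be valid for the faces $x_1=0$ and $x_1=1$ of $P$. After adding a multiple of $\sum_i(x_i^2-x_i)$, we have $g\ge-M$ on $\mathbb R^n$ for some $M>0$. For $\varepsilon,\delta>0$, put
$$
q\doteq g+\varepsilon+M\delta^{-2}x_1(1-x_1).
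$$
By compactness, $q+ax_1$ and $q+a(1-x_1)$ are valid for some $a>0$ independent of $\delta$. Since $q\ge0$ when $\delta\le x_1\le1-\delta$, the quadratic $q+a\delta$ satisfies (2). Letting $\delta\to0$ and then $\varepsilon\to0$ shows that $g$ is valid for $\mathrm{JR}(P)$. Thus $\mathrm{JR}$ dominates lift-and-project, and $P_n=H$ by sequential convexification [4]. In contrast, SDP–RLT misses the triangle inequalities of $\{0,1\}^3$.

## 4 Finitely Many Rounds

Rank lower bounds in integer programming are usually proved by exhibiting a family of points that protect one another [8, 9]. We follow this pattern with a paraboloid over a flat piece of $H$. A cut of width $2r$ can lower the paraboloid only by its curvature times $r^2$.

Let $B$ be a closed ball with center $\bar x$ and radius $\rho>0$. Let $Z:B\to H$ be an affine map such that $Z(x)$ has $x$-component $x$. For a fixed $D\in\mathbb S^n$, put $Z(x,t)\doteq Z(x)+t(D,0)$.

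**Lemma 6 (Protection).** *Suppose that $t_0,\Gamma>0$ satisfy the following for all $x\in B$ and $t\in[0,t_0]$:*

1. *$Z(x,t)\in P$;*
2. *if $h$ has the form (3), is nonnegative on $\mathcal X$, and satisfies $|z(x)|\le r$ and $h[Z(x,t)]<0$, then $r^2\le\Gamma t$.*

*Then $Z(\bar x,t)\in P_k$ whenever $0\le t\le t_k\doteq(t_0^{-1}+k\Gamma/\rho^2)^{-1}$.*

*Proof.* Let $\psi(x)\doteq1-\|x-\bar x\|^2/\rho^2$. We show by induction that $Z(x,t_k\psi(x))\in P_k$ for all $x\in B$. Smaller heights then follow by convexity, since $Z(x)\in H$. The case $k=0$ is condition 1.

Suppose that $Y\doteq Z(x,t_{k+1}\psi(x))\in P_k$ violates a joint-range inequality $h$ of $P_k$. By Lem. 2 and condition 2, $h$ has the form (3) with
$$
|z(x)|\le r,\qquad r^2\le\Gamma t_{k+1}\psi(x).
$$
Let $x^\pm=x\pm a_\pm\nabla z$ be the endpoints of the segment $(x+\mathbb R\nabla z)\cap B\cap\{|z|\le r\}$. Then $a_\pm\ge0$ and $a_++a_-\le2r$, so $a_+a_-\le r^2$.

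Both points $Z(x^\pm,t_k\psi(x^\pm))$ satisfy $h$. Indeed, if $x^\pm$ is on the boundary of $B$, the point lies in $H$. Otherwise it is a limit of points of $P_k$ with $|z|>r$, and these satisfy $h$ by Lem. 2.

The convex combination of these two points with $x$-component $x$ is $Z(x,t)$, where
$$
t=t_k\Bigl(\psi(x)-\frac{a_+a_-}{\rho^2}\Bigr)\ge t_k\psi(x)\Bigl(1-\frac{\Gamma t_{k+1}}{\rho^2}\Bigr)=t_{k+1}\psi(x).
$$
Thus $Y$ lies between $Z(x,t)$ and $Z(x)$, which both satisfy $h$. This is a contradiction. ∎

### 4.1 The Rate Is Optimal

Let $\mathcal X$ be a full-dimensional polytope, and let $\ell_1,\ell_2\ge0$ define two nonparallel facets. Choose segments $E_1,\dots,E_n$, each contained in one of these facets, whose endpoint differences $d_1,\dots,d_n$ are linearly independent. Then, for some $c_0>0$,
$$
\max_i|d_i^\top e|\ge c_0\|e\|\qquad\text{for all }e\in\mathbb R^n. \tag{6}
$$
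Let $\mathbb E_i$ denote the average over $E_i$, and put $Z_E\doteq\frac1n\sum_i\mathbb E_i\hat x\in H$. Then $(\ell_1\ell_2)[Z_E]=0$. Moreover, $\mathbb E_ih\le n\,h[Z_E]$ whenever $h\ge0$ on $\mathcal X$.

**Theorem 2 (Lower bound).** *Assume (A), and let $\ell_1,\ell_2$ define nonparallel facets of the full-dimensional polytope $\mathcal X$. If $\ell_1\ell_2$ is not valid for $P$, then there is $c>0$ such that*
$$
\min_{Y\in P_k}(\ell_1\ell_2)[Y]\le-\frac ck\qquad\text{for all }k\ge1.
$$

*Proof.* Choose affinely independent points $w_0,\dots,w_n$ among the endpoints of the segments, and let $\beta_0,\dots,\beta_n$ be their barycentric coordinates. Let $x_E$ be the $x$-component of $Z_E$. For $x\in\mathbb R^n$, define
$$
Z(x)\doteq\tfrac12Z_E+\tfrac12\sum_{i=0}^n\beta_i(2x-x_E)\,\hat w_i .
$$
This map is affine, has $x$-component $x$, and satisfies $(\ell_1\ell_2)[Z(x)]=0$. Let $U$ be the nonempty open set on which all $\beta_i(2x-x_E)$ are positive. For $x\in U$, we have $Z(x)\in H$, and $h[Z(x)]\ge\frac12h[Z_E]$ whenever $h\ge0$ on $\mathcal X$.

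Fix a closed ball $B\subset U$ and a point $Y^*=(X^*,x^*)\in P$ that violates $\ell_1\ell_2$. Define $D$ by $(D,0)=Y^*-Z(x^*)$. Then
$$
Z(x,t)=tY^*+(1-t)\,Z\Bigl(\frac{x-tx^*}{1-t}\Bigr),
$$
so condition 1 of Lem. 6 holds for small $t_0$.

Let $h,x,t$ be as in condition 2, and put $\varepsilon\doteq h[Z_E]$. The constants below do not depend on $h$, $x$, or $t$. Parametrize each $E_i$ by $[0,1]$. The restriction of $h$ to $E_i$ is nonnegative and has mean at most $n\varepsilon$. By equivalence of norms, its coefficients are $O(\varepsilon)$.

The leading coefficient is $d_i^\top Sd_i-(d_i^\top\nabla z)^2$, where $S\succeq0$ is the quadratic part of $\|p\|^2$. Since the $d_i$ form a basis, $\|S\|=O(1+\varepsilon)$. Therefore
$$
0>h[Z(x,t)]\ge\varepsilon/2-C_1t(1+\varepsilon).
$$
If $t_0\le1/(4C_1)$, this gives $\varepsilon\le4C_1t$.

By (6), some $i$ has $|d_i^\top\nabla z|\ge c_0$. Since $|z(x)|\le r$ and $\mathcal X$ is bounded, $z$ vanishes on the line through $E_i$ at a parameter of size $O(1+r)$. At that point $h\ge r^2$. The coefficient bound yields
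$$
r^2\le C_2\varepsilon(1+r^2)\le4C_1C_2t(1+r^2).
$$
If $t_0\le1/(8C_1C_2)$, then $r^2\le8C_1C_2t$, which is condition 2.

By Lem. 6, $Z(\bar x,t_k)\in P_k$. The value of $\ell_1\ell_2$ at this point is $t_k(\ell_1\ell_2)[Y^*]$, and $t_k=\Theta(1/k)$. ∎

**Corollary 2 (Dichotomy).** *Assume (A), and let $\mathcal X$ be a full-dimensional polytope. Either $P_1=R$, or the Hausdorff distance between $P_k$ and $R$ is $\Theta(1/k)$.*

*Proof.* If $P_1\ne R$, some product of two facet inequalities is not valid for $P_1$. The facets are distinct because $P\subseteq\mathcal S$, and nonparallel by Lem. 4. Apply Thm. 2 and Cor. 1. ∎

**Example 1.** For the unit square, let $P=\{X\succeq xx^\top,\ X_{11}\le x_1,\ X_{22}\le x_2\}$. It contains the point with $x_1=x_2=X_{11}=X_{22}=\frac14$ and $X_{12}=-\frac18$. Hence the McCormick inequality $X_{12}\ge0$ has infinite joint-range rank, and deriving $X_{12}\ge-\varepsilon$ takes $\Theta(1/\varepsilon)$ rounds.

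### 4.2 Separation over the Closures

Consider the simplex with vertices $w_0=0$ and $w_i=e_i$, and its relaxation
$$
P\doteq\Bigl\{(X,x)\in\mathcal S:\ x\ge0,\ \sum_ix_i\le1,\ X_{ii}\le1\text{ for all }i\Bigr\}. \tag{7}
$$
Here $R$ is the doubly nonnegative relaxation, which has one semidefinite constraint and $O(n^2)$ linear constraints.

**Theorem 3 (Hardness of every finite closure).** *Fix $k\ge1$, and let $P$ be given by (7). It is strongly NP-hard to decide whether a given rational point lies outside $P_k$.*

*Proof.* Put $N\doteq n+1$. For integer weights $W_{ij}$, $0\le i<j\le n$, let $\omega\doteq\sum|W_{ij}|$. For a nonempty proper subset $A\subset\{0,\dots,n\}$, let $W(A)$ be the weight of the cut defined by $A$.

**Step 1: A hard cut problem.** Take a graph on $\{1,\dots,n-1\}$ and an integer $1\le b<n$. For $a\in\{0,1\}^n$, let $U\doteq\{i<n:a_i=1\}$, and let $e(U)$ count the edges inside $U$. Define
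$$
F(a)\doteq a_n(2b-1-2|U|)+(1-a_n)|U|+2e(U).
$$
If the graph has a stable set of size $b$, then $F$ takes the value $-1$. Otherwise $|U|-e(U)\le b-1$ for all $U$, so $F(a)\ge1$ for all $a\ne0$.

Set $a_0=0$, and use $a_i=(a_i-a_0)^2$ and $2a_ia_j=a_i+a_j-(a_i-a_j)^2$. This gives $2F(a)=\sum W_{ij}(a_i-a_j)^2$ with integer weights and $\omega=O(n^2)$. It is therefore NP-hard to distinguish weights with some $W(A)<0$ from weights with all $W(A)\ge1$.

**Step 2: The query point.** Let $\beta_i$ be the barycentric coordinates of the simplex, and let $\bar x$ be its barycenter. Put
$$
Z(x)\doteq\sum_i\beta_i(x)\hat w_i,\qquad D\doteq-\sum_{i<j}W_{ij}(w_i-w_j)(w_i-w_j)^\top .
$$
For a quadratic $h$ with quadratic part $\Theta$, let $\delta_{ij}\doteq-(w_i-w_j)^\top\Theta(w_i-w_j)$ and $\Delta\doteq\sum W_{ij}\delta_{ij}$. Then
$$
h[Z(x,t)]=\sum_i\beta_i(x)h(w_i)+t\Delta. \tag{8}
$$
The query point is $Y\doteq Z(\bar x,t^*)$ with $t^*\doteq(800kN^5\omega^3)^{-1}$. Its entries have polynomially bounded numerators and denominators.

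If $W(A)<0$, take $h=\ell(1-\ell)$ with $\ell=\sum_{i\in A}\beta_i$. Then $h[Y]=t^*W(A)<0$, so $Y\notin P_1$ by Lem. 4.

**Step 3: Protection.** Suppose that all $W(A)\ge1$. We verify the conditions of Lem. 6 with
$$
\rho=\frac1{2N^2},\qquad t_0=\frac1{8N\omega},\qquad\Gamma=196N\omega^3.
$$
These values give $t^*\le t_k$, and hence $Y\in P_k$. Note that $\beta_i\ge1/(2N)$ on $B$.

For condition 1, let $h$ be the square of an affine function, and put $M\doteq\max_ih(w_i)$. Then $|\delta_{ij}|\le4M$, so (8) is at least $M/(2N)-4t\omega M\ge0$. Thus $Z(x,t)\in\mathcal S$. Also, $X_{ii}\le1-1/(2N)+t\omega\le1$.

For condition 2, let $h,x,t$ be as stated there, and put $\varepsilon\doteq\max_ih(w_i)$. We have
$$
-4\varepsilon\le\delta_{ij}\le2. \tag{9}
$$
The lower bound holds because the value of $h$ at the midpoint of an edge is $\frac12(h(w_i)+h(w_j))+\frac14\delta_{ij}\ge0$. The upper bound follows from (3) and $\|w_i-w_j\|^2\le2$.

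By (8), $\varepsilon/(2N)<-t\Delta$. Since $t\le t_0$, this gives $-\Delta>4\omega\varepsilon$. By (9), $-\Delta\le\omega\max\{2,4\varepsilon\}$, so in fact $-\Delta\le2\omega$ and $\varepsilon<4N\omega t$. Lemma 9 in App. A shows that $-\Delta>4\omega\varepsilon$ forces $r^2\le49\omega^2\varepsilon$. Hence $r^2\le\Gamma t$. ∎

**Remark 3 (Selecting base inequalities).** By monotonicity and Lem. 4, the same reduction works for the polytope obtained from (7) by replacing $\mathcal S$ with the bounds $|X_{ij}|\le1$. Thus it is strongly NP-hard to decide whether two aggregations of a linear relaxation yield a violated joint-range inequality. This is the exact version of the selection problem raised in [21, Sect. 7].

## 5 Secant Mixed-Joint-Range Closures

We now allow mixed terms. Let $C_{\mathrm P}\doteq\{y\in\mathbb R^2:y_2\ge y_1^2\}$ be the parabolic bowl. In the coordinates of Lem. 1, the construction in [21, Sect. 5] starts from quadratics $\eta_1,\dots,\eta_q$ that are valid for $P$ and satisfy an identity
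$$
(z,\ z^2-\|p\|^2)=y'+\sum_{j=1}^q\eta_j\,\xi_j,\qquad y'\in\operatorname{int}C_{\mathrm P}. \tag{10}
$$
The vectors $\xi_1,\xi_2\in\mathbb R^2$ are linearly independent. The other $q-2$ vectors correspond to the mixed terms and are nonpositive combinations of $\xi_1,\xi_2$. With step lengths $\eta_j^*\doteq\sup\{\lambda:y'+\lambda\xi_j\in C_{\mathrm P}\}$ and $1/\infty=0$, the cut is
$$
h\doteq\sum_{j=1}^q\frac{\eta_j}{\eta_j^*}-1. \tag{11}
$$
Let $\mathrm{MJR}_m(P)$ be the set of points of $P$ that satisfy all such cuts with at most $m$ mixed terms. We allow $m=\infty$. By the hull descriptions in [21, Thms. 3–6], $\mathrm{MJR}_0$ agrees with $\mathrm{JR}$ on subsets of $\mathcal S$.

One mixed term already gives a contraction by a fixed factor.

**Lemma 7 (One mixed term).** *Let $P'\subseteq\mathcal S$, let $u$ be a nonconstant affine function, and let $a>0$. If a quadratic $g$ satisfies $g[Y]+a\,\sigma_u(Y)\ge0$ on $P'$, then*
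$$
g[Y]+\tfrac{\sqrt3}{2}\,a\,\sigma_u(Y)\ge0\qquad\text{on }\mathrm{MJR}_1(P').
$$

*Proof.* Fix $\mu\in\mathbb R$ and $\lambda>0$. Put $z\doteq(u-\mu)/\lambda$ and $F\doteq\sqrt{12}\,g/(a\lambda)$, so that $F[Y]+\sqrt{12}\,\sigma_z(Y)\ge0$ on $P'$. If $\alpha>0$ and $4\alpha\gamma-\beta^2=12$, then
$$
(\alpha z^2+\beta z+\gamma)[Y]\ge\alpha\sigma_z(Y)^2+3/\alpha\ge\sqrt{12}\,\sigma_z(Y).
$$
Hence the following three quadratics are valid for $P'$:
$$
\eta_{1,2}\doteq\tfrac16\bigl(F+\tfrac52z^2\pm\sqrt3\,z+\tfrac32\bigr),\qquad\eta_3\doteq\tfrac23\bigl(F+z^2+3\bigr).
$$
Direct substitution gives
$$
(z,z^2)=(0,1)+\eta_1\,(\sqrt3,2)+\eta_2\,(-\sqrt3,2)+\eta_3\,(0,-1).
$$
This is (10) with $\xi_3=-\frac14(\xi_1+\xi_2)$, and all step lengths equal $1$. The cut (11) is $F+\frac32(1+z^2)$.

For a given $Y=(X,x)\in\mathrm{MJR}_1(P')$, take $\mu=u(x)$. The cut becomes
$$
g[Y]+\tfrac{\sqrt3}{4}\,a\bigl(\lambda+\sigma_u(Y)^2/\lambda\bigr)\ge0.
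$$
Taking the infimum over $\lambda>0$ proves the claim. ∎

Conversely, the depth of a cut is bounded by its average slack on the segments of Sect. 4.1, however many mixed terms it uses. The argument is a degree-two instance of Korovkin's observation [15] that positive polynomial operators of bounded degree cannot approximate the identity well.

**Lemma 8 (Any number of mixed terms).** *In the setting of Sect. 4.1, there is $\Gamma>0$ with the following property. If $P'$ is convex, $H\subseteq P'\subseteq P$, and $Y\in P'$, then*
$$
\frac{Y+\Gamma Z_E}{1+\Gamma}\in\mathrm{MJR}_\infty(P').
$$

*Proof.* Let $h$ be a cut (11) of $P'$. For $t\in\mathbb R$, the tangent function $\pi_t(y)\doteq y_2-2ty_1+t^2$ is nonnegative on $C_{\mathrm P}$. Put $\nu(t)\doteq\pi_t(y')>0$. Applying $\pi_t$ to (10) and adding $\nu(t)h$ gives
$$
(z(x)-t)^2+\nu(t)\,h(x)=\sum_{j=0}^q\eta_j(x)\,\mu_j(t). \tag{12}
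$$
Here $\eta_0\doteq\|p\|^2$, $\mu_0\doteq1$, and $\mu_j(t)\doteq\nu(t)/\eta_j^*+\xi_{j2}-2t\xi_{j1}$ for $j\ge1$. Each $\mu_j$ has degree at most two. For $j\ge1$, it is nonnegative because it is the limit of $\pi_t(y'+\lambda\xi_j)/\lambda$ as $\lambda\uparrow\eta_j^*$. All $\eta_j$ are valid for $P'$. Setting $t=z(x)$ in (12) shows that $h\ge0$ on $\mathcal X$.

The nonnegative quadratics on $[0,1]$ with mean one form a compact set, and the product of any two has positive mean. Hence there is an absolute constant $\kappa$ such that
$$
\kappa^{-1}\,\mathbb E_ia\;\mathbb E_ib\le\mathbb E_i(ab)\le\kappa\,\mathbb E_ia\;\mathbb E_ib \tag{13}
$$
for all quadratics $a,b$ that are nonnegative on $E_i$.

By (6), choose $i$ with $|d_i^\top\nabla z|\ge c_0\|\nabla z\|$, and put $\bar\nu\doteq\mathbb E_i\,\nu(z)>0$. Average (12) with $t=z(x')$ over independent uniform points $x,x'\in E_i$. The first term has mean $(d_i^\top\nabla z)^2/6$, and the second is nonnegative. Using (13) twice, and (12) with $t=z(x)$, we obtain
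$$
\frac{c_0^2}{6}\|\nabla z\|^2\le\sum_j\mathbb E_i\eta_j\;\mathbb E_i\mu_j(z)\le\kappa\,\mathbb E_i\bigl(\nu(z)h\bigr)\le\kappa^2n\,\bar\nu\,h[Z_E]. \tag{14}
$$

By compactness of $P$, there is a constant $C$ with $(z-z(x'))^2[Y]\le C\|\nabla z\|^2$ for all $Y\in P$ and $x'\in\mathcal X$. Evaluate (12) at $Y\in P'$ with $t=z(x')$, and average over $x'\in E_i$. This gives $\bar\nu\,h[Y]\ge-C\|\nabla z\|^2$. Together with (14),
$$
h[Y]+\Gamma\,h[Z_E]\ge0,\qquad\Gamma\doteq6C\kappa^2n/c_0^2 .
$$
The constant $\Gamma$ depends neither on $h$ nor on $P'$. ∎

**Theorem 4 (Mixed closures versus disjunctive cuts).** *Under the hypotheses of Thm. 2, there are $c,C>0$ and $\gamma\in(0,1)$ such that, for all $m\in\{1,2,\dots,\infty\}$ and $k\ge0$,*
$$
c\,\gamma^k\ \le\ -\min_{Y\in\mathrm{MJR}_m^k(P)}(\ell_1\ell_2)[Y]\ \le\ C\Bigl(\frac{\sqrt3}{2}\Bigr)^k .
$$
*On the other hand, $\ell_1\ell_2$ is valid for the single disjunctive hull*
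$$
\operatorname{conv}\bigl\{Y\in P:\ (\ell_1[Y],\ell_1^2[Y])\notin\operatorname{int}C_{\mathrm P}\bigr\}. \tag{15}
$$

*Proof.* Let $a\doteq\max_P\sigma_{\ell_2}$. By (4), $(\ell_1\ell_2)[Y]+a\,\sigma_{\ell_1}(Y)\ge0$ on $P$, and $a>0$ because the product is not valid. Applying Lem. 7 $k$ times gives the upper bound with $C=a\max_P\sigma_{\ell_1}$.

For the lower bound, start from a point of $P$ that violates $\ell_1\ell_2$, and apply Lem. 8 $k$ times. Since $(\ell_1\ell_2)[Z_E]=0$, each application multiplies the violation by $\gamma\doteq1/(1+\Gamma)$.

Finally, the points that generate (15) have $\sigma_{\ell_1}(Y)=0$, so they satisfy $\ell_1\ell_2$ by (4). ∎

**Remark 4 (MIR versus split cuts).** The set (15) is the convexification step of [18]. It relates to the parabolic bowl as a split hull relates to a split. In the linear case, every split cut has MIR rank at most one [17]. In Example 1, the inequality $X_{12}\ge0$ is valid for (15) but has infinite secant mixed-joint-range rank.

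## 6 Conclusion and Future Work

Over convex constraints, joint-range inequalities and SDP–RLT have the same limiting strength. Once the SDP constraint and all products are present, no joint-range inequality cuts off a point. Over a polytope, recovering a missing product of nonparallel facets to accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ rounds. One mixed term reduces this to $\Theta(\log(1/\varepsilon))$ rounds, and further mixed terms can improve only the constant.

Two questions remain open. The first is to describe the lifted limit for nonconvex constraints, where Remark 2 shows that it can be strictly stronger than SDP–RLT. The second is to determine the exact geometric rate in Thm. 4, and whether it depends on the number of mixed terms.

## A Wide Cuts on the Simplex

We use the notation of Thm. 3. The next lemma shows that a wide cut that is nearly tight at all vertices behaves like a cut of the complete graph.

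**Lemma 9.** *Suppose that $W(A)\ge1$ for all nonempty proper $A$. Let $h$ have the form (3) and be nonnegative on the simplex, and put $\varepsilon\doteq\max_ih(w_i)$. If $r^2>49\omega^2\varepsilon$, then $\Delta\ge-4\omega\varepsilon$.*

*Proof.* Put $\theta\doteq1/(49\omega^2)$, so that $\varepsilon<\theta r^2$. Write $z_i\doteq z(w_i)$ and $p_i\doteq p(w_i)$, and define $\lambda_i>0$ by
$$
\lambda_i^2\doteq z_i^2-\|p_i\|^2=r^2-h(w_i)\in[(1-\theta)r^2,\ r^2].
$$
The vectors $\operatorname{sign}(z_i)\,(z_i,p_i)/\lambda_i$ lie in the hyperboloid model of hyperbolic space. Their distances $d_{ij}$ satisfy the triangle inequality and are given by
$$
\cosh d_{ij}=\frac{|z_iz_j-p_i^\top p_j|}{\lambda_i\lambda_j}.
$$
Let $A\doteq\{i:z_i>0\}$. By (3),
$$
\delta_{ij}=(z_i-z_j)^2-\|p_i-p_j\|^2=\lambda_i^2+\lambda_j^2\pm2\lambda_i\lambda_j\cosh d_{ij},
$$
with the plus sign exactly when $A$ separates $i$ and $j$.

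**Pairs on the same side.** We have $(\lambda_i-\lambda_j)^2\le|\lambda_i^2-\lambda_j^2|\le\varepsilon$ and $2(\cosh d-1)\ge d^2$. Together with (9), this gives
$$
-4\varepsilon\le\delta_{ij}\le\varepsilon-(1-\theta)r^2d_{ij}^2 .
$$
Hence $|\delta_{ij}|\le4\varepsilon$ and $d_{ij}^2\le5\theta/(1-\theta)\le9\theta$. These pairs contribute at least $-4\omega\varepsilon$ to $\Delta$.

**Separated pairs.** If there are none, the proof is complete. Otherwise, by the triangle inequality, the distances of any two separated pairs differ by at most $6\sqrt\theta$. Each separated pair satisfies
$$
2(1-\theta)r^2(1+\cosh d_{ij})\le\delta_{ij}\le2r^2(1+\cosh d_{ij}).
$$
Let $\delta^*$ be the largest of these values $\delta_{ij}$. Since $\log(1+\cosh d)$ is $1$-Lipschitz, every separated pair has
$$
\delta_{ij}\ge(1-\theta)e^{-6\sqrt\theta}\delta^*\ge(1-7\sqrt\theta)\,\delta^*=(1-1/\omega)\,\delta^* .
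$$
These pairs therefore contribute at least $\delta^*(W(A)-1)\ge0$ to $\Delta$. Adding the two contributions proves the claim. ∎
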